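# Monte Carlo variance of the MCEM and generalized simulated field updates for hidden Markov random fields

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Monte Carlo EM (MCEM) algorithm estimates the posterior class probabilities of a hidden Markov random field by empirical frequencies. The Generalized Simulated Field (GSF) algorithm averages local characteristics instead. We determine how much accuracy this substitution can lose, measured by the asymptotic covariance of one parameter update as the number of simulations grows. The spatial parameter is known and the M step is differentiable. The simulations are exact, or come from a random scan Gibbs sampler, or from a systematic scan in which each local characteristic is recorded when its site is visited.

For a ferromagnetic Potts prior, on any graph and for any data, the GSF covariance is at most the MCEM covariance with two colors, and at most four times the MCEM covariance with more. The factor four is sharp on every graph containing a triangle. For general positive Markov priors with arbitrarily many colors, on a graph with at least one edge, the sharp factor is $(\vartheta-1)^2$, where $\vartheta$ is the Lovász number of the complementary graph. The Potts bound follows from a correlation inequality valid for arbitrary external fields.

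**Key-words:** Hidden Markov random field, Potts model, Monte Carlo EM, Gibbs sampler, Rao–Blackwellization, correlation inequality.

## 1 Introduction

In Markov model-based image segmentation, the E step of the EM algorithm requires the posterior class probabilities of every pixel, which are usually intractable. The MCEM algorithm (Wei and Tanner 1990; Comer and Delp 2000) replaces them by frequencies observed along a Gibbs sampler. Peyrard (2001) proposed to average instead the conditional probabilities of each pixel given its simulated neighbors. This is the GSF algorithm, which extends the simulated field algorithm of Celeux, Forbes, and Peyrard (2003). She obtained the same convergence statements for both procedures and observed similar performance on a hidden Potts model. Later convergence results (Fort and Moulines 2003; Forbes and Fort 2007) do not rank the two.

We ask whether GSF can be less accurate than MCEM for the same simulations, and by how much. GSF is a Rao–Blackwellization in the sense of Gelfand and Smith (1990), so one might expect it to be always better. Conditioning does help for a two-block Gibbs sampler and a function of one block (Liu, Wong, and Kong 1994), but it can hurt in general (Geyer 1995). Robert and Roberts (2021) survey the subject. Two features matter here: each pixel is conditioned on a different set of variables, and the M step adds up the errors of all the pixels.

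We answer the question for the asymptotic covariance of one update, with a known prior, a differentiable M step and the samplers of Section 2. The worst ratios of GSF variance to MCEM variance are as follows.

| Prior | Four neighbors | Eight neighbors | All graphs |
|---|---|---|---|
| Ferromagnetic Potts, two colors | at most 1 | at most 1 | at most 1 |
| Ferromagnetic Potts, three or more colors | at most 1 | 4 | 4 |
| Any positive Markov field, any number of colors | 1 | 9 | unbounded |

The main point is that the Potts bound depends neither on the graph nor on the number of colors. It rests on a sharp inequality for the ferromagnetic Potts model with arbitrary external fields. In particular, the variance of a sum of single-site functions is at least one third of the sum of their mean conditional variances.

Section 2 describes the algorithms. Section 3 places them in a one-parameter family and reduces their comparison to a property of the posterior distribution. The bounds are proved in Section 4, and Section 5 gives the examples showing that they are sharp.

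## 2 MCEM and GSF for hidden Markov random fields

The sites $S=\{1,\dots,n\}$ carry a neighborhood graph, and $N(i)$ is the set of neighbors of $i$. The hidden field $Z\in\{1,\dots,K\}^S$ has a known positive Markov distribution $P_G$. Given $Z$, the observations are independent, with positive densities $g_i(y_i\mid Z_i,\theta)$, $\theta\in\Theta\subset\mathbb R^d$.

Fix the data $y$ and a current value $\theta'$. The posterior
$$\pi(z)\propto P_G(z)\prod_i g_i(y_i\mid z_i,\theta')$$
is a positive Markov field on the same graph. Write $\pi_i(k\mid z)=\pi(Z_i=k\mid Z_{N(i)}=z_{N(i)})$ for its local characteristics and $p_{ik}=\pi(Z_i=k)$ for its marginals. The EM update is
$$\Phi(p)=\arg\max_\theta\sum_{i,k}p_{ik}\log g_i(y_i\mid k,\theta).$$
We assume:

**(A)** As a function on the product of simplices, $\Phi$ is well defined near $p$ and differentiable at $p$.

For Gaussian classes with unknown means and variances, (A) holds unless all the $y_i$ are equal.

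Given simulated fields $z(1),\dots,z(T)$, MCEM and GSF return $\Phi(\hat p^0)$ and $\Phi(\hat p^1)$ respectively, where
$$\hat p^0_{ik}=\frac1T\sum_{t=1}^T\mathbf 1\{z_i(t)=k\},\qquad \hat p^1_{ik}=\frac1T\sum_{t=1}^T\pi_i\big(k\mid z(t,i)\big).$$
Two samplers are considered.

**(RS) Random scan.** The field $z(t)$ is obtained from $z(t-1)$ by a fixed number $m\ge1$ of Gibbs updates at independent uniform sites, and $z(t,i)=z(t)$. We allow $m=\infty$, meaning independent draws from $\pi$.

**(SS) Systematic scan.** The field $z(t)$ is obtained by one sweep in an arbitrary fixed order, and $z(t,i)$ is the configuration just after site $i$ is visited in that sweep. GSF then averages the probabilities that the sampler has already computed.

The experiments of Peyrard (2001) combine a systematic scan with the evaluation of all local characteristics at every recorded configuration. That combination is not covered here.

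## 3 Related estimators

For $\kappa\in[0,1]$, set $\hat p^\kappa=(1-\kappa)\hat p^0+\kappa\hat p^1$. By (A) and the central limit theorem for finite Markov chains,
$$\sqrt T\,\big(\Phi(\hat p^\kappa)-\Phi(p)\big)\Longrightarrow \mathcal N(0,\Sigma_\kappa).$$
Thus $\Sigma_0$ belongs to MCEM and $\Sigma_1$ to GSF. We compare these matrices in the positive semidefinite order $\preceq$.

Call $f(z)=\sum_i f_i(z_i)$ an *additive* function, and let $V_\kappa(f)$ be the asymptotic variance of $\sum_{i,k}f_i(k)\hat p^\kappa_{ik}$. For $c\in\mathbb R^d$ we have $c^\top\Sigma_\kappa c=V_\kappa(f)$, where the $f_i(k)$ are the coefficients of the linear form $c^\top d\Phi(p)$.

Norms and inner products refer to $L^2(\pi)$. Let $P_i$ be conditional expectation given all sites but $i$, and put
$$D_i=\mathrm{Id}-P_i,\qquad \mathcal L=\sum_iD_i,\qquad \mathcal E(f)=\langle f,\mathcal Lf\rangle=\sum_i\|D_if\|^2 .$$
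For additive $f$ we have $D_if=D_if_i$ and $\sum_iP_if_i=f-\mathcal Lf$. The property of $\pi$ that we need is
$$\|\mathcal Lf\|^2\le\Lambda\,\mathcal E(f)\quad\text{for every additive }f. \tag{1}$$
By the Cauchy–Schwarz inequality, it implies
$$\mathcal E(f)=\sum_i\mathbb E\operatorname{Var}\big(f_i(Z_i)\mid Z_{N(i)}\big)\le\Lambda\operatorname{Var}f. \tag{2}$$

**Proposition 3.1.** *Assume (A) and (1). For either sampler, $\Sigma_\kappa\preceq\max(1,\kappa\Lambda-1)^2\,\Sigma_0$.*

**Proof.** Let $\kappa>0$, and increase $\Lambda$ if necessary so that $\kappa\Lambda\ge2$. Let $f\neq0$ be additive, with each $f_i$ centered.

For (RS), let $\nu$ be the spectral measure of $\mathcal L$ at $f$, which is carried by $(0,n]$. Then
$$V_\kappa(f)=\int(1-\kappa\lambda)^2w(\lambda)\,d\nu,\qquad w(\lambda)=\frac{1+(1-\lambda/n)^m}{1-(1-\lambda/n)^m}\ge1. \tag{3}$$
Extend $w$ by $1$ beyond $n$. The function $\psi(\lambda)=\kappa w(\lambda)\big(\kappa+(\kappa\Lambda-2)/\lambda\big)$ is positive and nonincreasing. Hence
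$$(\kappa\Lambda-1)^2V_0-V_\kappa=\int(\Lambda-\lambda)\lambda\,\psi(\lambda)\,d\nu\ge\psi(\Lambda)\big(\Lambda\mathcal E(f)-\|\mathcal Lf\|^2\big)\ge0.$$

For (SS), number the sites in scan order, modulo $n$. The series
$$h_i=f_i+P_{i+1}f_{i+1}+P_{i+1}P_{i+2}f_{i+2}+\cdots$$
converges geometrically and satisfies $h_i=f_i+P_{i+1}h_{i+1}$. Summing this relation over $i$ gives $\sum_iD_ih_i=f$. Summing it along the trajectory gives
$$T\sum_{i,k}f_i(k)\hat p^\kappa_{ik}=\sum_{t,i}(D_ih_i-\kappa D_if)\big(z(t,i)\big)+O(1).$$
The summands are martingale differences, so $V_\kappa(f)=\sum_i\|D_ih_i-\kappa D_if\|^2$. Since $\sum_i\langle D_ih_i,D_if\rangle=\|f\|^2$, expansion and Cauchy–Schwarz give
$$V_\kappa=V_0-2\kappa\|f\|^2+\kappa^2\mathcal E(f),\qquad \|f\|^4\le V_0\,\mathcal E(f). \tag{4}$$
By (2), $\|f\|^2\le\Lambda V_0$, and therefore
$$V_\kappa-V_0\le\kappa(\kappa\Lambda-2)\|f\|^2\le\kappa\Lambda(\kappa\Lambda-2)V_0.\qquad\square$$

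The family $\hat p^\kappa$ is a control variate scheme of the kind studied by Dellaportas and Kontoyiannis (2012). The identity in (4) is a case of Corollary 1 of Berg, Zhu, and Clayton (2019).

## 4 Theoretical results about the Monte Carlo error

We first treat Potts priors, where the best constant in (1) is bounded uniformly over graphs. We then turn to general priors, where it is determined by the graph.

### 4.1 Potts priors

**Theorem 4.1.** *Let $P_G(z)\propto\exp\big(\sum_{i\sim j}\beta_{ij}\mathbf 1\{z_i=z_j\}\big)$ with all $\beta_{ij}\ge0$, on any finite graph.*

*(i) For any positive $g_i$, any $y$ and any $\theta'$, inequalities (1) and (2) hold with $\Lambda=3$. If $K=2$, they hold with $\Lambda=2$.*

*(ii) Under (A), for either sampler,*
$$\Sigma_\kappa\preceq\max(1,3\kappa-1)^2\,\Sigma_0 .$$
*In particular, $\Sigma_1\preceq4\Sigma_0$ and $\Sigma_{2/3}\preceq\Sigma_0$. If $K=2$, then $\Sigma_1\preceq\Sigma_0$.*

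*(iii) Fix $K\ge3$, a graph containing a triangle, and a sampler. The constant $3$ in (i), and the factor $(3\kappa-1)^2$ for $\kappa\ge2/3$, are the best ones valid for all couplings, data and current values. This remains true with equal couplings and Gaussian classes.*

**Proof.** Part (ii) follows from (i) and Proposition 3.1, and part (iii) is proved in Section 5. For (i), we extend each $D_if$ to a vector-valued function in such a way that different sites become negatively correlated.

Let $e_1,\dots,e_K$ be the canonical basis of $\mathbb R^K$. For a real function $\varphi$ of the color, define
$$\omega^\varphi_{kl}=\Big(\varphi(k)-\varphi(l),\ |\varphi(k)-\varphi(l)|\,(e_k-e_l)\Big)\in\mathbb R^{1+K},\qquad U_i^\varphi(z)=\sum_l\pi_i(l\mid z)\,\omega^\varphi_{z_il}.$$
Write $U_i=U_i^{f_i}$. Its first coordinate is $D_if$.

Condition on all sites but $i$, and put $r_l=\pi_i(l\mid z)$ and $d_{kl}=|f_i(k)-f_i(l)|$. The last $K$ coordinates of $U_i$ have mean square
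$$\sum_{k,l,l'}r_kr_lr_{l'}\,d_{kl}d_{kl'}\big(1+\mathbf 1\{l=l'\}\big)\le\sum_{k,l}r_kr_ld_{kl}^2\big[(1-r_k-r_l)+2r_l\big]=\sum_{k,l}r_kr_ld_{kl}^2 .$$
Here we used $2d_{kl}d_{kl'}\le d_{kl}^2+d_{kl'}^2$ for distinct $k,l,l'$, and then symmetry in $k,l$. The last sum is twice the conditional variance of $f_i$. Thus $\|U_i\|^2\le3\|D_if\|^2$. The cross terms are controlled by the following lemma.

**Lemma 4.1.** *In the setting of Theorem 4.1, $\langle U_i^\varphi,U_j^{\varphi'}\rangle\le0$ for all $i\ne j$ and all functions $\varphi,\varphi'$.*

It gives
$$\|\mathcal Lf\|^2\le\Big\|\sum_iU_i\Big\|^2\le\sum_i\|U_i\|^2\le3\,\mathcal E(f).$$

If $K=2$, write $D_if=c_i\chi_i$ with $\chi_i=D_i\mathbf 1\{z_i=1\}$. For $\varphi=\mathbf 1_{\{1\}}$ we have $U_i^\varphi=(1,1,-1)\chi_i$, so the lemma gives $\langle\chi_i,\chi_j\rangle\le0$ for $i\ne j$. As $c_ic_j+|c_ic_j|\ge0$, we obtain
$$\Big\|\sum_i c_i\chi_i\Big\|^2+\Big\|\sum_i|c_i|\chi_i\Big\|^2\le2\,\mathcal E(f).\qquad\square$$

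The data act on $\pi$ as external fields that may favor different colors at different sites. Potts correlation inequalities derived from the random-cluster representation, such as those of Grimmett (2016), concern fields favoring a common color. We argue instead by a direct two-site computation.

**Proof of Lemma 4.1.** Since $\omega^\varphi=\int\omega^{\mathbf 1\{\varphi>\tau\}}d\tau$, it suffices to take $\varphi=\mathbf 1_I$ and $\varphi'=\mathbf 1_J$, where $I,J$ are nonempty proper sets of colors. Put $\omega=\omega^\varphi$ and $\eta=\omega^{\varphi'}$, and drop the superscripts on $U_i,U_j$.

Condition on all sites but $i,j$. The law of $(z_i,z_j)=(k,l)$ is proportional to
$$\alpha(k)\gamma(l)\big(1+v\mathbf 1\{k=l\}\big),$$
where $\alpha,\gamma$ are positive probability vectors, $v=e^{\beta_{ij}}-1$ for neighbors, and $v=0$ otherwise. Let $\Gamma$ be the sum of $U_i\cdot U_j$ against these weights. We show that $\Gamma\le0$. If $v=0$, the two vectors are independent and centered, so assume $v>0$.

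*Step 1: notation.* Put
$$s_k=\frac{v\gamma(k)}{1+v\gamma(k)},\qquad t_k=\frac{v\alpha(k)}{1+v\alpha(k)},$$
and define measures on the colors by
$$A(k)=s_k\alpha(k),\quad a=\alpha-A,\qquad B(k)=t_k\gamma(k),\quad b=\gamma-B,$$
$$E(k)=v\,a(k)b(k)=(1-t_k)A(k)=(1-s_k)B(k),\qquad C=A+B-E.$$
Note that $A(k)=v\gamma(k)a(k)$ and $B(k)=v\alpha(k)b(k)$. So the masses of any one set of colors satisfy
$$E\le\min(A,B),\quad C\ge\max(A,B),\quad A\le va,\quad B\le vb,\quad E\le vab. \tag{5}$$
The arithmetic-geometric mean inequality gives $2E(k)\le\alpha(k)s_k(1-s_k)+\gamma(k)t_k(1-t_k)$. Summing over a nonempty set and applying Cauchy–Schwarz yields $2E\le A+B-(A+B)^2/(\alpha+\gamma)$. Since $\alpha+\gamma\le2$, it follows that
$$2E\le\frac{(A+B)(a+b)}{A+B+a+b},\qquad 2C\ge A+B+2AB, \tag{6}$$
with $0/0=0$ for the empty set.

Subscripts $1,2,3,4$ denote the masses of the cells $I\cap J$, $I\cap J^c$, $I^c\cap J$, $I^c\cap J^c$. Subscripts $+,-$ denote the masses of $I,I^c$ for $\alpha,a,A$, and those of $J,J^c$ for $\gamma,b,B$. Thus
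$$A_+=A_1+A_2,\quad A_-=A_3+A_4,\quad B_+=B_1+B_3,\quad B_-=B_2+B_4.$$
For a cell $c$, put $G_c=E_c/v$. A star denotes the simultaneous exchange $+\leftrightarrow-$, $1\leftrightarrow4$, $2\leftrightarrow3$. Finally, let $M=A_3B_2$, so that $M^*=A_2B_3$.

*Step 2: a formula for $\Gamma$.* Let $\bar\omega_k=\sum_l\alpha(l)\omega_{kl}$ and $\bar\eta_k=\sum_l\gamma(l)\eta_{kl}$. At $(z_i,z_j)=(k,l)$,
$$U_i=(1-t_l)\bar\omega_k+t_l\omega_{kl},\qquad U_j=(1-s_k)\bar\eta_l+s_k\eta_{lk}.$$
Hence
$$\Gamma=\sum_kE(k)\,\bar\omega_k\cdot\bar\eta_k+\sum_{k,l}\big[\gamma(l)\bar\omega_k-B(l)(\bar\omega_k-\omega_{kl})\big]\cdot\big[\alpha(k)\bar\eta_l-A(k)(\bar\eta_l-\eta_{lk})\big].$$
By antisymmetry, $\sum_k\alpha(k)\bar\omega_k=0$ and $\sum_k\alpha(k)\omega_{kl}=-\bar\omega_l$, and likewise for $\eta$ with $\gamma$. Therefore
$$\Gamma=-\sum_kC(k)\,\bar\omega_k\cdot\bar\eta_k+\sum_{k,l}A(k)B(l)\,(\bar\omega_k-\omega_{kl})\cdot(\bar\eta_l-\eta_{lk}). \tag{7}$$

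For a color $k$, let $R$ be the one of $I,I^c$ that does not contain $k$. Define $R'$ likewise from $J,J^c$, and let $O=R\cap R'$. Put
$$F(k)=-C(k)\alpha(R)\gamma(R')+A(k)\alpha(R)B(R')+B(k)A(R)\gamma(R').$$
In the first coordinate, $\omega_{kl}=\pm\mathbf 1\{l\in R\}$ and $\bar\omega_k=\pm\alpha(R)$, according as $k\in I$ or not, and similarly for $\eta$. This coordinate contributes to (7)
$$(a_-A_+-a_+A_-)(b_-B_+-b_+B_-)+\sum_k\pm\big[F(k)-A(k)B(O)\big], \tag{8}$$
with sign $+$ on cells 1 and 4, and sign $-$ on cells 2 and 3.

In the coordinate along $e_k$, the only nonzero entries of $\omega$ are $\omega_{kl}=-\omega_{lk}=1$ for $l\in R$. So $\bar\omega$ equals $\alpha(R)$ at $k$, $-\alpha(k)$ on $R$, and $0$ elsewhere, and similarly for $\eta$. This coordinate contributes
$$F(k)-A(k)B(O)-B(k)A(O)+\alpha(k)\gamma(k)\,\phi(s_k,t_k), \tag{9}$$
where
$$\phi(s,t)=\big(A(R)-s\alpha(R)\big)\big(B(R')-t\gamma(R')\big)+sB(O)+tA(O)-C(O).$$
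The function $\phi$ depends on $k$ only through its cell and is affine in each variable. By (5), $\phi(1,0)\le0$ and $\phi(0,1)\le0$, while $\phi(1,1)=a(R)b(R')+E(O)\ge0$. Interpolating between the four corners, we find that the last terms of (9), summed over a cell $c$, are at most
$$A_cB_c\big[a(R)b(R')+E(O)\big]+G_c\big[A(R)B(R')-C(O)\big]. \tag{10}$$

Now add (8) and all the terms (9). The $F(k)$ cancel on cells 2 and 3 and double on cells 1 and 4, and
$$F_1=-C_1a_-b_--(C_1-A_1)a_-B_--(C_1-B_1)A_-b_-+E_1A_-B_-.$$
With (10), this gives $\Gamma\le W+W^*$, where $W=W_1+\dots+W_5-3A_1B_4-M$ and
$$\begin{aligned}
W_1&=a_-b_-(A_+B_++A_1B_1-2C_1),\\
W_2&=a_-b_+(A_2B_2-A_+B_-)+G_3(A_+B_--C_2),\\
W_3&=-2(C_1-A_1)a_-B_--2(C_1-B_1)A_-b_-,\\
W_4&=(2E_1+G_1)A_-B_--G_1C_4+E_1A_4B_4,\\
W_5&=A_2B_2E_3.
\end{aligned}$$

*Step 3: five bounds.* Each bound below also holds in its starred form.

(a) We have $A_+B_++A_1B_1=A_1B_++B_1A_++M^*\le2C_1+M^*$. Hence $W_1\le a_-b_-M^*$.

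(b) Put $X=A_1B_2+A_2B_4$, so that $A_+B_-=A_2B_2+A_1B_4+X$. By (6), $C_2\ge A_2B_2+X/2$, and by (5), $G_3\le a_-b_+$. Thus $W_2\le-\frac12a_-b_+X$. Also by (5), $a_-A_1\ge G_1A_3$ and $b_+B_4\ge G_4B_3$. Hence
$$W_2\le-\tfrac12b_+G_1M-\tfrac12a_-G_4M^*.$$

(c) Both $a_-B_-$ and $A_-b_-$ are at least $M/v$. By (6) and (5),
$$W_3\le-4A_1B_1M/v\le-\tfrac12(A_1+B_1)G_1M.$$

(d) Write $A_-B_-=M+A_-B_4+A_4B_--A_4B_4$. By (5), $(2E_1+G_1)A_-\le2E_1\alpha_-$ and $(2E_1+G_1)B_-\le2E_1\gamma_-$. Hence
$$W_4\le(2E_1+G_1)M+2H,\qquad H=E_1(\alpha_-B_4+\gamma_-A_4).$$
Since $\alpha_++\alpha_-=\gamma_++\gamma_-=1$,
$$H+H^*\le\max(E_1B_4,E_4B_1)+\max(E_1A_4,E_4A_1)\le A_1B_4+A_4B_1.$$
In the last inequality, two of the four cases follow at once from (5). The other two follow from $(A_1-E_1)(B_4-E_4)\ge0$ and $(A_4-E_4)(B_1-E_1)\ge0$, together with $E_1E_4\le\min(A_1B_4,A_4B_1)$. So $2(H+H^*)$ is absorbed by $-3(A_1B_4+A_4B_1)$.

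(e) By (5), $W_5\le\frac12(A_2^2+B_2^2)E_3\le\frac12(A_2M^*+B_2M)$.

*Step 4: conclusion.* Put $x=\frac12(a_++b_+)>0$ and $u=x+\frac12(A_1+B_1)$. The five bounds and their starred forms give $\Gamma\le\rho M+\rho^*M^*$, where
$$\rho=a_+b_++2E_1+(1-u)G_1+\tfrac12(A_3+B_2)-1.$$
Because $\alpha$ and $\gamma$ have total mass one, $0\le\frac12(A_3+B_2)\le1-u$. By (5), $G_1\le a_+b_+\le x^2$. By (6) and $a_1+b_1\le2x$, we have $2E_1\le2x(u-x)/u$. Using $2-u\le1/u$, we conclude that
$$\rho\le(2-u)x^2+\frac{2x(u-x)}u-u\le-\frac{(u-x)^2}{u}\le0.$$
The same argument gives $\rho^*\le0$, so $\Gamma\le0$. $\square$

### 4.2 General Markov priors

Call a matrix $Q$ *admissible* if it is symmetric, positive semidefinite, has unit diagonal, and vanishes at all pairs of distinct sites that are not neighbors. Let $\vartheta$ be the largest eigenvalue of any admissible matrix. This is the Lovász number of the complementary graph, and it lies between the clique number and the chromatic number (Lovász 1979).

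Thus $\vartheta=2$ for a bipartite graph with an edge, and $\vartheta=4$ for the eight-neighbor lattice. If the graph has an odd cycle of length $\ell$ with adjacency matrix $\mathsf A$, then $\mathrm{Id}+\mathsf A/(2\cos(\pi/\ell))$ is admissible, so $\vartheta>2$.

**Theorem 4.2.** *Fix a graph with at least one edge and one of the samplers. For every positive Markov prior, under (A),*
$$\Sigma_\kappa\preceq\max(1,\kappa\vartheta-1)^2\,\Sigma_0.$$
*For $\kappa\ge2/\vartheta$, this factor is the best one valid for all $K$, all such priors and all $g_i$. In particular, $\Sigma_1\preceq\Sigma_0$ for all these models if and only if the graph is bipartite.*

**Proof.** Let $f$ be additive. If $j\notin N(i)\cup\{i\}$, then $D_if$ does not depend on $z_j$, so $\langle D_if,D_jf\rangle=0$. The correlation matrix of the $D_if$ is therefore admissible, with a row of the identity used when $D_if=0$. This gives (1) with $\Lambda=\vartheta$, and Proposition 3.1 applies. Sharpness is proved in Section 5. $\square$

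The orthogonality used here underlies the coding method of Besag (1974). The bipartite bound is a mild extension of the two-block theory of Liu, Wong, and Kong (1994), which Hamze and de Freitas (2004) applied to Markov fields.

For many components, the closest guarantees that we know concern conditioning on the previous state of the chain. They are due to McKeague and Wefelmeyer (2000) for reversible chains, and to Berg, Zhu, and Clayton (2019, Corollary 2) for systematic Gibbs sweeps. They apply to general functions, but for additive functions and single-site updates they correspond to the weight $\kappa=1/n$, which vanishes on large images. Theorems 4.1 and 4.2 reach the GSF weight $\kappa=1$. They also identify the largest weights that never increase the variance: $2/3$ for the ferromagnetic Potts class and $2/\vartheta$ for the general class.

## 5 Illustration: the worst cases

In both examples the conditional means are almost linear, so that the error of $\hat p^\kappa$ in one direction is almost a fixed multiple of the MCEM error. Formulas (3) and (4) remain valid when the sites have different finite ranges.

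**Lemma 5.1.** *Fix $n$, a sampler and $c\in\mathbb R^n$. Consider a sequence of positive laws $\pi$ on finite product sets $\Omega\subset\mathbb R^n$ containing $0$, with $f(x)=c^\top x$ nonconstant. Suppose that:*

*(i) $D_ix_i=(Qx)_i+\xi_i(x)$, where $Q$ is symmetric, $Qc=\lambda c$ and $\lambda\to\Lambda$;*

*(ii) every $x$ is joined to $0$ by at most $\ell$ single-site changes, through configurations of probability at least $\zeta\pi(x)$;*

*(iii) $\tau\sum_i\operatorname{Var}\xi_i=o(\mathcal E(f))$, where $\tau=4|\Omega|\ell^2/\zeta$.*

*Then $V_\kappa(f)/V_0(f)\to(\kappa\Lambda-1)^2$.*

**Proof.** If $x,x'$ differ only at site $i$, then $h(x)-h(x')=D_ih(x)-D_ih(x')$ for any function $h$. Also $\pi(x)\,D_ih(x)^2\le\mathcal E(h)$. By (ii), $\pi(x)(h(x)-h(0))^2\le4\ell^2\mathcal E(h)/\zeta$, and so $\operatorname{Var}h\le\tau\mathcal E(h)$.

It follows that, on centered functions, the kernel of each chain $(x(t,i))_t$ has squared norm at most $1-1/(n^2\tau)$. For (RS) this is immediate. For (SS), the kernel is a product of all the $P_j$. Let $h=h^{(0)},\dots,h^{(n)}$ be the successive projections of $h$, and put
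$$\Delta=\|h\|^2-\|h^{(n)}\|^2=\sum_j\|h^{(j)}-h^{(j-1)}\|^2.$$
The distance from $h$ to the range of each $P_j$ is at most $\sqrt{n\Delta}$. Hence $\|h\|^2\le\tau\mathcal E(h)\le n^2\tau\Delta$, as claimed. The average of $\xi_i(x(t,i))$ therefore has asymptotic variance at most $4n^2\tau\operatorname{Var}\xi_i$.

For given $i,j$, the coordinate $x_j(t,i)$ is either always $x_j(t)$ or always $x_j(t-1)$. By (i), the sum whose asymptotic variance is $V_\kappa(f)$ equals
$$(1-\kappa\lambda)\sum_tf(x(t))-\kappa\sum_{t,i}c_i\,\xi_i(x(t,i))+O(1).$$
Minkowski's inequality and (iii) give $V_\kappa^{1/2}=|1-\kappa\lambda|V_0^{1/2}+o(\mathcal E(f)^{1/2})$. Finally, (3), (4) and $\mathcal E(f)\le n\operatorname{Var}f$ give $V_0\ge\mathcal E(f)/n^2$. $\square$

**Proof of Theorem 4.1(iii).** Three colors and site-dependent fields can imitate an antiferromagnet, an idea familiar from hardness proofs (Goldberg and Jerrum 2007).

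*A limiting model.* Label the triangle $1,2,3$, with indices modulo 3, and freeze all other sites at $x_j=0$. Allow site $i$ only the color $i$, coded $x_i=0$, and the color $i+1$, coded $x_i=1$. Let $f=x_1+x_2+x_3$. Exactly one pair of the triangle agrees when $f\in\{1,2\}$, and none otherwise.

Take $e^\beta=\epsilon^{-4}$ and a field giving weight $\epsilon^3$ to each $x_i=1$. A configuration then has weight
$$1,\quad\epsilon^{-1},\quad\epsilon^2,\quad\epsilon^9\qquad\text{for }f=0,1,2,3.$$
Put $r=1/(1+\epsilon)$. The conditional mean $P_ix_i$ is $r$ when the other two coordinates sum to 0, and $O(\epsilon^3)$ when they sum to 1. They sum to 2 with probability $O(\epsilon^3)$.

Let $Q$ have diagonal $1$ and off-diagonal $r$ on the triangle, and vanish elsewhere. As $\epsilon\to0$, we get $\lambda=1+2r\to3$ and
$$\operatorname{Var}\xi_i=O(\epsilon^3),\qquad\mathcal E(f)\sim\epsilon,\qquad\operatorname{Var}f\sim\epsilon/3.$$
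Lowering the coordinates one at a time gives $\ell=3$ and $\zeta=\epsilon$. Lemma 5.1 applies, so $V_\kappa/V_0\to(3\kappa-1)^2$. Also $\mathcal E(f)/\operatorname{Var}f\to3$.

*Realization with Gaussian classes.* Fix $\epsilon$, and use the same $\beta$ on every edge. Let classes $1,2,3$ have current means $-1,1,5$ and standard deviations $\delta,\delta,2\delta$. Give any further class $k$ mean $100k$ and standard deviation $\delta$. Outside the triangle take $y_j=1$, which forces color 2 as $\delta\to0$.

Let $(u_1,u_2,u_3)=(0,7/3,-7)$. At $u_i$, classes $i$ and $i+1$ are at the same standardized distance, and all other classes are strictly farther. The log ratio of their two densities is a constant plus $\delta^{-2}$ times a polynomial that changes sign at $u_i$. We can therefore choose $y_i\to u_i$ so that this ratio keeps any prescribed positive value. Choose the value that, combined with the frozen neighbors, produces the field $\epsilon^3$.

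As $\delta\to0$, the local characteristics and the kernel of the sampler converge. The limiting kernel has a single recurrent class, on which it is the sampler of the limiting model. The invariant law, the fundamental matrix, and hence all the variances above are continuous at such a kernel.

It remains to obtain $f$ from the M step. The updated means are $\mu_k=\sum_ip_{ik}y_i/\sum_ip_{ik}$. Differentiating a linear combination of $\mu_1,\mu_2,\mu_3$ gives $f_i(k)=c'_k(y_i-\mu_k)$, with arbitrary $c'_1,c'_2,c'_3$ and with $f_i(k)=0$ for $k>3$. In the limit we need
$$c'_{i+1}(u_i-\mu_{i+1})-c'_i(u_i-\mu_i)=1,\qquad i=1,2,3.$$
This system has determinant $\prod_k(u_{k-1}-\mu_k)-\prod_k(u_k-\mu_k)$. Each limiting $\mu_k$ lies strictly between $u_{k-1}$ and $u_k$, so the two products have opposite signs and the system is solvable. The resulting function is $x_1+x_2+x_3$ plus a constant. Letting $\delta\to0$ and then $\epsilon\to0$ completes the proof. $\square$

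**Proof of sharpness in Theorem 4.2.** By mixing with the identity, choose a positive definite admissible $Q$ whose largest eigenvalue $\lambda$ is close to $\vartheta$. Let $c$ be a corresponding unit eigenvector. For a large integer $q$, take as colors the points $j/q$ with $|j|\le q^2$, and let
$$\pi(x)\propto\exp(-x^\top Qx/2).$$
This is a positive Markov field on the graph. Given the other sites, the law of $x_i$ is proportional to the $\mathcal N(\mu_i,1)$ density on the grid, where $\mu_i=x_i-(Qx)_i$. Thus $\xi_i=\mu_i-P_ix_i$.

If $|\mu_i|\le q/2$, Poisson summation and Gaussian tail bounds show that the conditional mean and variance are $\mu_i$ and $1$, up to $O(e^{-c_0q^2})$ for some $c_0>0$. The event $|\mu_i|>q/2$ also has probability exponentially small in $q^2$, because $Q$ is positive definite. Moreover $|\xi_i|\le nq$ always. Hence $\operatorname{Var}\xi_i$ decreases faster than any power of $q$, and $\mathcal E(f)\to1$.

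Every $x$ is joined to $0$ by at most $nq^2$ grid steps that stay within $1/q$, in each coordinate, of the segment $[0,x]$. The quadratic form decreases toward $0$ along the segment, and its gradient is $O(q)$. So $\zeta$ can be taken constant and $\tau$ is polynomial in $q$. Lemma 5.1 gives $V_\kappa/V_0\to(\kappa\lambda-1)^2$.

Finally, let $Y_i$ given $x_i$ be $\mathcal N(\theta-c_ix_i,1)$, with $y=0$ and $\theta'=0$. Take the prior proportional to $\pi(x)\exp(\sum_ic_i^2x_i^2/2)$. The posterior is then $\pi$, and the M step returns the estimate of $\mathbb E f/n$. Thus $\Sigma_\kappa=V_\kappa(f)/n^2$, and letting $\lambda\to\vartheta$ completes the proof. $\square$

## 6 Conclusion

We have compared the asymptotic covariances of one MCEM update and one GSF update, for a known prior, a differentiable M step and the samplers (RS) and (SS). In this setting GSF is never worse on a bipartite graph or for a two-color ferromagnetic Potts prior. With three or more colors and eight neighbors it can be worse, but for a ferromagnetic Potts prior it at most doubles the standard error of any linear combination of the parameters. For these priors, giving weight $2/3$ to the local characteristics and $1/3$ to the frequencies removes the possibility of a loss on every graph.

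The extremal Potts examples use large couplings. We have not determined the worst ratio at a fixed coupling, nor the ratio for a general systematic scan in which all local characteristics are reevaluated at each recorded configuration.
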